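# First Differences and the Signature Level Needed to Expose a Forged Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random walk of $N$ steps can be forged by suppressing a pattern of up and down moves. We ask at which level the signature must be truncated so that logistic regression notices every such forgery. For the time-augmented walk the answer is $\sqrt N$, up to a factor $(\log N)^{1/2+o(1)}$. We then append the first differences of the walk as a further channel, which adds no information, and consider suppressed streaks. For Gaussian increments the required level falls to between $c\log N$ and $C(\log N)^3$. For increments with finitely many values it remains $\sqrt N$, up to the same logarithmic factor.

*Keywords:* Signature, Expected signature, Anomaly detection, Path augmentation, Bernstein inequality

## 1. Introduction

A signature classifier turns a time series into a path, computes its iterated integrals up to some level, and fits a linear readout. Once time is a channel, the full signature determines the path, so universality theorems cannot prefer one choice of further channels to another. Any advantage must be quantitative.

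Akyildirim et al. (2022) meet this issue in their synthetic experiment. They forge price paths by forbidding a sign pattern and its negative, specifically six consecutive moves in one direction. They then separate forged from genuine paths by logistic regression on signatures of $(t,X_t,\Delta X_t)$. They report that the channel $\Delta X$ helps, although it is redundant. This suggests our question: *how deep must the signature be to expose every forgery of this kind, and how much depth do first differences save?*

Logistic regression learns nothing exactly when the two classes have the same expected features. The question therefore concerns truncated expected signatures. Full expected signatures characterize laws under growth conditions or after normalization (Chevyrev and Lyons, 2016; Chevyrev and Oberhauser, 2022), but these results give no truncation level. Augmentations are compared empirically by Fermanian (2021), and Flint et al. (2016) show that the lead-lag transform recovers quadratic variation.

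Two lines of work are closest to ours. For steps $\pm1$, the signature up to level $m$ is equivalent to the counts of subsequences of length at most $m$. Krasikov and Roditty (1997) show that $m=O(\sqrt N)$ determines a single word, and Dudík and Schulman (2003) give the lower bound $\exp(\Omega(\sqrt{\log N}))$. Angal et al. (2026) treat restricted classes of words, and Even-Zohar et al. (2020) analyse random words for fixed $m$. Our problem concerns laws, with $m$ growing. Second, cubature on Wiener space (Lyons and Victoir, 2004; Hayakawa and Tanaka, 2020) matches expected signatures by convexity arguments. These two papers impose no constraint on signs and give no bound on the number of steps for general $m$.

Our contribution is to determine the required level up to logarithmic factors. We know of no earlier bounds for it. For streaks the results are as follows.

| Increments | Channels $(t,X)$ | Channels $(t,X,\Delta X)$ |
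|---|---|---|
| Finitely many values | $N^{1/2+o(1)}$ | $N^{1/2+o(1)}$ |
| Gaussian | $N^{1/2+o(1)}$ | between $c\log N$ and $C(\log N)^3$ |

The main tool is an $L^1$ Bernstein inequality for signature functionals. Reducing such an inequality to a polynomial in one variable is a familiar device on the Hamming cube (Eskenazis and Ivanisvili, 2020). The passage from an $L^1$ estimate to positive weights by duality follows Mhaskar et al. (2001).

Section 2 develops a general matching theorem, Section 3 states and proves the results on forgeries, and Section 4 concludes.

## 2. Methodology

### 2.1. Signatures

Let $\mathcal T=T((\mathbb R^{1+p}))$ be the algebra of series in noncommuting letters $e_0,\dots,e_p$, where $e_0$ represents time. The *level* of a word is its length. Its *weight* $|w|$ counts $e_0$ twice and every other letter once. We write $\mathcal J^s$ for the ideal of series supported on words of weight at least $s$. Agreement modulo $\mathcal J^{2m+1}$ implies agreement up to level $m$.

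We use two standard facts (Lyons et al., 2007). The signature of a piecewise linear path is the product of the exponentials of its increments. On signatures, a product of linear functionals of levels $m$ and $m'$ is a linear functional of level $m+m'$.

The norm $\|x\|_\rho=\sum_w|x_w|\rho^{|w|}$ is submultiplicative, and
$$\|x\|_{\theta\rho}\le\theta^s\|x\|_\rho\qquad(x\in\mathcal J^s,\ 0<\theta\le1).\tag{1}$$
For $K\ge1$, call $x$ *$K$-bounded* if $\|x\|_{1/K}\le K$. By (1) and the Neumann series, the inverse of a $K$-bounded series with constant term $1$ is $2K^2$-bounded.

Let $\partial$ be the derivation with $\partial e_0=1$ and $\partial e_j=0$ for $j\ge1$. We say that $x$ has *duration* $T$ if $\partial x=Tx$. This holds for signatures of time-augmented paths on $[0,T]$ and for their averages. Durations add under multiplication. The automorphism $\delta_B:w\mapsto B^{-|w|/2}w$ divides them by $B$.

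### 2.2. Blocks

**Definition 2.1 (Block).** A *block* is a random element $S$ of $\mathcal T$ on a finite probability space $\Omega$, with constant term $1$ and duration $1$, such that
$$u:=\mathbb ES\equiv1+e_0+\tfrac12\textstyle\sum_{j\ge1}e_j^2\pmod{\mathcal J^3}.$$
It is *$K$-regular* if $\mathbb E\|S\|_{1/K}^2\le K$ and there are $\phi_1,\dots,\phi_p:\Omega\to[-1,1]$ with
$$v_j:=\mathbb E[\phi_jS]\equiv\kappa_je_j\pmod{\mathcal J^2},\qquad\kappa_j\ge1/K.$$
We write $S_1,S_2,\dots$ for independent copies. A *reweighting* is a law on $\Omega^M$ with density in $[1/2,3/2]$, and $\mathbb E'$ denotes its expectation.

A block whose values are signatures of piecewise linear paths is regular for some $K$. Indeed, its increment $Y$ is centred with identity covariance, so we may take $\phi_j=Y^j/\max|Y^j|$.

Put $y_0=u-1$ and $y_j=v_j$, with weights $2$ and $1$ respectively. These elements can serve as coordinates.

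**Lemma 2.2.** *Let $S$ be $K$-regular and $\tau=1/(8p^2K^5)$. Every $x\in\mathcal J^s$ equals $\tilde x(y_0,\dots,y_p)$ for some $\tilde x\in\mathcal J^s$ with $\|\tilde x\|_\tau\le\|x\|_{1/K}$.*

*Proof.* Write $y_j=\kappa_je_j+R_j$ and $y_0=e_0+\frac12\sum e_j^2+R_0$. The remainders are $K$-bounded, with $R_j\in\mathcal J^2$ and $R_0\in\mathcal J^3$. On tuples with $z_0\in\mathcal J^2$ and $z_j\in\mathcal J^1$ define
$$\Psi(z)_j=\kappa_j^{-1}(e_j-R_j(z)),\qquad\Psi(z)_0=e_0-\tfrac12\textstyle\sum z_j^2-R_0(z).$$
Let $\rho=1/(4pK^4)$. The bounds $\|z_j\|_\tau\le\rho/\sqrt p$ and $\|z_0\|_\tau\le\rho^2$ are preserved by $\Psi$, since
$$K(\tau+K^3\rho^2)\le\rho/\sqrt p,\qquad\tau^2+\rho^2/2+K^4\rho^3\le\rho^2.$$
If two tuples agree modulo $\mathcal J^k$, one application of $\Psi$ improves this to $\mathcal J^{k+1}$ in component $0$, and a second does so in all components. The iterates of $0$ therefore converge coefficientwise to a fixed point $z$ obeying these bounds.

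The fixed point equation says $y_i(z)=e_i$. Substitution of $z$ is thus a left inverse of substitution of $y$. It is a two-sided inverse because each $\mathcal T/\mathcal J^k$ is finite dimensional. Take $\tilde x=x(z)$. ∎

**Lemma 2.3.** *Let $S$ be $K$-regular and $B\le M\le2B$. There is $K'=K'(K,p)$ such that $S'=\delta_B(S_1\cdots S_M)$ satisfies $\mathbb E'\|S'\|^2_{1/K'}\le K'$ under every reweighting. If moreover $M=B$ and $\mathbb E'[S_1\cdots S_B]\equiv u^B\pmod{\mathcal J^3}$, then $S'$ is a $K'$-regular block.*

*Proof.* Extend weights and norms to series in pairs of words. The series $\mathbb E[S\otimes S]$ is $K$-bounded and has no terms of weight $1$. By (1), its $M$-th power has norm at most $(1+K/B)^M\le e^{2K}$ at radius $1/(K\sqrt B)$. Hence $\mathbb E(S'_w)^2\le e^{2K}K^{2|w|}$.

There are at most $(p+1)^k$ words of weight $k$, so Minkowski's inequality gives $\mathbb E\|S'\|^2_{1/(2(p+1)K)}\le4e^{2K}$. Reweighting costs a factor $3/2$.

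For the second claim, let $1+h$ be the density and set
$$\phi_j'=\frac1{4(1+h)}\operatorname{Im}\prod_{l=1}^B\big(1+\mathrm iB^{-1/2}\phi_j(\omega_l)\big).$$
Then $|\phi'_j|\le\sqrt e/2<1$ and $\mathbb E'[\phi_j'S']=\frac14\delta_B\operatorname{Im}(u+\mathrm iB^{-1/2}v_j)^B\equiv\frac14\kappa_je_j\pmod{\mathcal J^2}$. ∎

### 2.3. A Bernstein inequality

Fix a regular block, integers $M\ge2m$, and a linear functional $F$ vanishing on $\mathcal J^{m+1}$. Put $\|F\|=\mathbb E|F(S_1\cdots S_M)|$. We write $(M)_r$ for the falling factorial.

**Lemma 2.4.** *For every probability vector $\pi=(\pi_0,\dots,\pi_k)$ there is a multilinear form $\Lambda_\pi(x_0,\dots,x_{k+1})$ with the following properties.*

1. *If the $x_i$ have durations whose sum is an integer $T\le M$, then*
$$\Lambda_\pi=\mathbb E\,F(x_0u^{G_0}x_1\cdots u^{G_k}x_{k+1}),\qquad G\sim\mathrm{Multinomial}(M-T;\pi).$$
2. *If $x_i\in\mathcal J^{s_i}$ and $\sum s_i>m$, then $\Lambda_\pi=0$.*
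3. *If the $x_i$ are monomials in $y_0,\dots,y_p$ of total weight $W\ge1$, then*
$$|\Lambda_\pi|\le\Big(\frac{18m}{\sqrt{MW}}\Big)^W\|F\|.$$

*Proof.* For $l\in\mathbb N_0^{k+1}$ let $F_l(x_0\otimes\dots\otimes x_{k+1})=F(x_0y_0^{l_0}x_1\cdots y_0^{l_k}x_{k+1})$. Let $\partial$ act on tensors by the Leibniz rule, and define the finite sum
$$\Lambda_\pi=\sum_l\frac{\pi^l}{l!}\,F_l\circ(M-\partial)_{|l|}.$$
Property 1 follows by expanding $u^{G_i}=(1+y_0)^{G_i}$ and using the factorial moments of $G$. Property 2 holds because $(M-\partial)_{|l|}$ lowers the weight by at most $2|l|$, which the inserted powers of $y_0$ restore.

For property 3 we may assume $W\le m$. Let $z_1,\dots,z_r$ be all the factors $y_j$ occurring in the monomials, in order. Replacing them by arbitrary elements defines a complex linear form $\Lambda[\cdot]$ on the $r$-th tensor power of the complexification of $\mathcal T$. For $t\in\mathbb R^r$ set
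$$c_a=\begin{cases}t_a^2u,&z_a=y_0,\\ t_a^2u+\mathrm it_aM^{-1/2}z_a,&\text{otherwise.}\end{cases}$$
Place $c_a$ in the $a$-th tensor factor, so that the $c_a$ commute, and define
$$Q(t)=\Lambda\Big[\big(1-|t|^2+\textstyle\sum_ac_a\big)^M\Big].$$

Each $c_a$ has duration $1$ and equals $\mathbb E[\psi_aS]$, where $|\psi_a|\le(t_a^4+t_a^2/M)^{1/2}\le t_a^2+1/(2M)$. For $|l|\le M$, property 1 and independence give
$$\big|\Lambda[c_1^{l_1}\otimes\dots\otimes c_r^{l_r}]\big|\le\|F\|\prod_a\big(t_a^2+\tfrac1{2M}\big)^{l_a}.$$
By the multinomial theorem, $|Q(t)|\le e^{r/2}\|F\|$ on the Euclidean unit ball.

We can also write $Q=\Lambda[(1+\sum_a(c_a-t_a^2))^M]$. The coefficient of $t_a^j$ in $c_a-t_a^2$ lies in $\mathcal J^j$, so $\deg Q\le m$ by property 2. Let $w_a$ be the weight of $z_a$. The coefficient of $\prod_at_a^{w_a}$ in $Q$ has modulus
$$(M)_r\,M^{W/2-r}|\Lambda_\pi|\ge2^{-W}M^{W/2}|\Lambda_\pi|.\tag{2}$$

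By V. Markov's coefficient inequality, a polynomial of degree at most $m$ bounded by $1$ on $[-1,1]$ has $W$-th coefficient at most $m^W/W!$ in modulus (see Borwein and Erdélyi, 1995). Applied on lines through $0$, it shows that the homogeneous part $Q_W$ satisfies
$$|Q_W(t)|\le e^{r/2}\|F\|\,m^W|t|^W/W!.$$
Take a finite difference of order $w_a$ in each $t_a$, with nodes in $\{-1,0,1\}$. This annihilates every monomial of $Q_W$ except $\prod t_a^{w_a}$. Hence the left side of (2) is at most $2^We^{r/2}\|F\|m^Wr^{W/2}/W!$. We conclude using $r\le W$, $W!\ge(W/e)^W$ and $4e^{3/2}<18$. ∎

### 2.4. Exact matching

A *target* is a triple $(\alpha,g,\beta)$ of series with constant terms $1$ and durations $0,1,0$, such that $g\equiv u\pmod{\mathcal J^3}$. It is $K$-bounded if all three series are.

**Proposition 2.5.** *Consider a $K$-regular block and a $K$-bounded target with $g-u\in\mathcal J^s$ and $\alpha-1,\beta-1\in\mathcal J^{s_0}$, where $1\le s_0\le s$. Suppose that $M\ge2m$ and*
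$$\theta^{s_0}+M\theta^s\le\frac1{5K},\qquad\text{where }\theta=\frac{18m}{\tau\sqrt{Ms_0}}.$$
*Then some reweighting satisfies $\mathbb E'[S_1\cdots S_M]\equiv\alpha g^M\beta\pmod{\mathcal J^{m+1}}$.*

*Proof.* Put $\eta=g-u$ and expand $(u+\eta)^M$. A term with $k$ factors $\eta$ is specified by its $k+1$ gaps. The uniform law on these $\binom Mk$ gap vectors is the mixture of $\mathrm{Multinomial}(M-k;\pi)$ over the uniform probability $d\pi$ on the simplex. Thus, for $F$ as above,
$$F(\alpha g^M\beta)=\sum_{k=0}^M\binom Mk\int\Lambda_\pi(\alpha,\eta,\dots,\eta,\beta)\,d\pi.$$
Expand $\alpha-1$, $\eta$ and $\beta-1$ by Lemma 2.2. The term of weight zero is $F(u^M)$. Every other tuple of monomials has weight $W\ge s_0$, so Lemma 2.4 bounds its value by $(\theta\tau)^W\|F\|$. By (1),
$$|F(\alpha g^M\beta-u^M)|\le\big((1+K\theta^{s_0})^2(1+2K\theta^s)^M-1\big)\|F\|\le(e^{2/5}-1)\|F\|.$$

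The map $F(S_1\cdots S_M)\mapsto F(\alpha g^M\beta-u^M)$ is therefore well defined on a subspace of $L^1(\Omega^M)$, with norm at most $1/2$. By Hahn–Banach it is represented by a function $h$ with $|h|\le1/2$. Taking $F$ to be the constant term gives $\mathbb Eh=0$. The required density is $1+h$. ∎

**Theorem 2.6.** *Fix a $K$-regular block, a $K$-bounded target and $A,\varepsilon>0$. For all large $M$ there is a law on $\Omega^M$ under which the mean of $S_1\cdots S_M$ equals $\alpha g^M\beta$ modulo $\mathcal J^{m+1}$, where*
$$m=\big\lceil A\sqrt M(\log M)^{-1/2-\varepsilon}\big\rceil.$$

*Proof.* We apply Proposition 2.5 at three scales.

*Bounded scale.* Fix an integer $s>2+4/\varepsilon$. Apply the proposition to $(1,g,1)$ with orders $1$ and $3$, precision $\mathcal J^{s+1}$, and a large constant number $B_1$ of blocks. This is possible because $\theta=O(B_1^{-1/2})$. Lemma 2.3 gives a regular block whose mean is $\delta_{B_1}(g^{B_1})$ modulo $\mathcal J^{s+1}$.

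If $M=B_1M'+j$ with $0\le j<B_1$, then
$$\alpha g^M\beta=\alpha(g^{B_1})^{M'}(g^j\beta u^{-j})\,u^j,$$
and $u^j$ is realized by $j$ independent original blocks. There are finitely many $j$, and $A$ is arbitrary. We may therefore assume $g-u\in\mathcal J^s$.

*Logarithmic scale.* Put $\ell=\lceil\log M\rceil$ and $B=\lceil\ell^{2+\varepsilon}\rceil$. Write $M=B+BM''+B'$ with $B\le B'<2B$. Use the proposition with orders $1$ and $s$, precision $\mathcal J^{\ell+1}$, and $B$ or $B'$ blocks. Here $\theta=O(\ell^{-\varepsilon/2})$ and $B\theta^s\to0$. We obtain three reweightings, with means
$$u_L\equiv\alpha g^B,\qquad u_C\equiv g^B,\qquad u_R\equiv g^{B'}\beta\pmod{\mathcal J^{\ell+1}}.$$

*Full scale.* The middle reweighting gives a regular block by Lemma 2.3. As its target take
$$\big(\delta_B(u_L^{-1}\alpha g^B),\ \delta_B(g^B),\ \delta_B(g^{B'}\beta u_R^{-1})\big).$$
Its boundedness constant is independent of $M$. This follows from Lemma 2.3, the bound on inverses after (1), and $\|\delta_B(g^j)\|_{1/K}\le(1+K/B)^j$.

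Apply the proposition to $M''$ such blocks, with both orders equal to $\ell$ and precision $\mathcal J^{m+1}$. Now
$$\theta=O\big(m\sqrt{B/(M\ell)}\big)=O(\ell^{-\varepsilon/2}),$$
so $(1+M'')\theta^\ell\to0$. Attaching independent end pieces with means $u_L$ and $u_R$ completes the proof. ∎

## 3. Applications

### 3.1. Forged paths

Let $\lambda$ be a symmetric sub-Gaussian law on $\mathbb R$ with no atom at $0$. Genuine increments $\xi=(\xi_1,\dots,\xi_N)$, which model centred log-returns, have law $\lambda^{\otimes N}$. Let $X$ and $Z$ be the piecewise linear paths on $[0,N]$ with
$$X_0=Z_0=0,\qquad X_i=\xi_1+\dots+\xi_i,\qquad Z_i=\xi_i.$$
Thus $Z$ is the channel of first differences.

Fix $P=(p_1,\dots,p_n)\in\{\pm1\}^n$ with $n\ge4$. The pattern $P$ *occurs* in $\xi$ if there is an $i$ with $p_j\xi_{i+j}>0$ for all $j$. It is a *streak* if all $p_j$ are equal.

**Definition 3.1 (Exposure level).** A *forgery* is a law on $\mathbb R^N$ under which almost surely neither $P$ nor $-P$ occurs. It *passes level $m$* if its expected signature up to level $m$ exists and equals the genuine one. The smallest level passed by no forgery is denoted by $m_*(N)$ for the path $(t,X)$, and by $m_\Delta(N)$ for the path $(t,X,Z)$.

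Clearly $m_\Delta\le m_*$.

**Remark 3.2.** With balanced classes, the population logistic loss is convex, and its gradient at zero is proportional to the difference of the class means. A forgery therefore passes level $m$ exactly when the constant prediction $1/2$ is optimal. By contrast, a direct search for $\pm P$ errs with probability at most $(1-2^{1-n})^{\lfloor N/n\rfloor}$.

**Theorem 3.3.** *There is $C=C(\lambda,n)$ such that, for every $\varepsilon>0$ and all large $N$,*
$$\frac{\sqrt N}{(\log N)^{1/2+\varepsilon}}\le m_*(N)\le C\sqrt N.$$

**Theorem 3.4.** *Let $P$ be a streak.*

*(a) If $\lambda$ is Gaussian, there are $c>0$ and $C=C(n)$ such that $c\log N\le m_\Delta(N)\le C(\log N)^3$ for all large $N$.*

*(b) If $\lambda$ has finite support, then $m_\Delta(N)$ satisfies the bounds of Theorem 3.3.*

Below, $T_q$ denotes the Chebyshev polynomial of degree $q$.

### 3.2. Paths without first differences

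*Proof of the lower bound in Theorem 3.3.* First let the steps be $\pm1$. Choose two words from the first row of the following table that applies.

| Pattern | First word | Second word |
|---|---|---|
| has three equal consecutive signs | `++-++-++-` | `+--+--+--` |
| has at least two sign changes | `++++++---` | `+++------` |
| is `++--` or `--++` | `+-++++-+-` | `+-+----+-` |

The cases are exhaustive, and no concatenation of the chosen words contains $\pm P$. In the second row this is because $P$ has an interior run of length at most two.

The words have length $9$ and sums $\pm3$. Choosing one uniformly and applying $\delta_9$ to its signature therefore gives a regular block.

Put $a_\pm=\exp(e_0\pm e_1)$ and $g_0=(a_++a_-)/2$. The genuine expected signature is $g_0^N$. Write $N=9M+j$ with $0\le j<9$, and let $R$ be the signature of the first $j$ letters of the first word. Apply Theorem 2.6, with $A$ large, to the target $(1,\delta_9(g_0^9),\delta_9(g_0^jR^{-1}))$. Appending those $j$ letters gives the required forgery.

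For general $\lambda$, multiply these signs by independent magnitudes distributed as $|\xi_1|$. Both expected signatures are then transformed by the substitution $e_0\pm e_1\mapsto\log\mathbb E\exp(e_0\pm|\xi_1|e_1)$, which does not lower levels. ∎

*Proof of the upper bound in Theorem 3.3.* Let $\psi$ be Lipschitz and supported in $[0,n]$, and let $0<\eta<1$. We claim that there are polynomials $w,Q$ of degree at most $C_{\psi,\eta}\sqrt N$ such that, on $[0,N]$,
$$\tfrac12\le(1+t)^3w(t)\le2,\qquad|Q(t)-\psi(t)|\le\eta(1+t)^{-3}.\tag{3}$$
Take $q=\lceil A\sqrt N\rceil$ and the polynomial
$$w(t)=(1+t)^{-3}\Big(1-\frac{T_q(1-2t/N)}{T_q(1+2/N)}\Big)^3.$$
Since $T_q(1+2/N)\ge1+2A^2$, we have $(1+t)^3w=1+O(A^{-2})$. By Jackson's theorem, the Lipschitz function $(1+s^2)^3\psi(s^2)$ is within $O(1/A)$ of an even polynomial $Q_0(s^2)$ of degree at most $2q$ on $|s|\le\sqrt N$. For large $A$, the choice $Q=Q_0w$ gives (3).

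Suppose now that a sequence of forgeries passes levels $m$ with $m/\sqrt N\to\infty$. Every linear form $Y_0$ in $\xi_1,\dots,\xi_n$ equals $\int\psi X\,dt$ for some $\psi$ as above, since such integrals separate points of $\mathbb R^n$. Put $Y=\int QX\,dt$.

The integral $\int wX^2dt$ is a signature functional of level $O(\sqrt N)$, so its mean is eventually matched. Genuine paths satisfy $\mathbb EX_t^2\le Ct$. Hence $\mathbb E\int(1+t)^{-3}X_t^2\,dt\le C$ under both laws. Cauchy–Schwarz gives $\|Y-Y_0\|_{L^2}\le C\eta$ under both laws.

For fixed $j$, the first $2j$ moments of $Y$ are eventually matched too. Under the genuine law, $Y$ is a linear form in $\xi$ of bounded variance, so $\mathbb EY^{2j}\le(Cj)^j$. By Taylor's formula, the two expectations of $e^{\mathrm iY_0}$ eventually differ by at most
$$2C\eta+2(Cj)^j/(2j)!.$$
Let $j\to\infty$ and $\eta\to0$. The forged law of $(\xi_1,\dots,\xi_n)$ then converges weakly to $\lambda^{\otimes n}$. This is impossible, because the open orthant with signs $P$ has forged mass $0$ and genuine mass $2^{-n}$. ∎

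### 3.3. Detection with first differences

With the channel $Z$, a functional can count unusually large increments and measure how long $Z$ stays large. Comparing the two reveals whether those increments are adjacent.

*Proof of the upper bound in Theorem 3.4(a).* We may assume unit variance. We construct a signature functional that is nonpositive on all streak-free sequences and has positive genuine mean.

Integrating over each linear piece gives, for $k\ge1$,
$$\sum_{i=1}^N\xi_i^k=(k+1)\int_0^NZ^k\,dt-k\int_0^NZ^{k-1}\,dX+Z_N^k.\tag{4}$$
So for a polynomial $f$ of degree $d$, both $\sum f(\xi_i)$ and $\int f(Z)\,dt$ have level at most $d+1$.

Put $L=\log N$, $R=2\sqrt L$ and $D=C_1RL$, with $C_1\ge1$ chosen below. For an absolute constant $C_0$ there are polynomials $f,\varphi$ of degree at most $d=\lceil C_0C_1L^2\rceil$ that map $[-D,D]$ into $[0,1]$ and satisfy on that interval:

- $\varphi\le N^{-2}$ on $[-D,R]$, and $\varphi\ge1-N^{-2}$ on $[2R,D]$;
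- $f\le N^{-2}$ outside $[14R,17R]$, and $f\ge1-N^{-2}$ on $[15R,16R]$.

To obtain them, take Jackson approximants of degree $O(D/R)$, with values in $[0,1]$ and error $1/4$. Compose these with $x\mapsto\mathbb P(\mathrm{Bin}(j,x)>j/2)$ for $j=O(L)$, as in Diakonikolas et al. (2010). Define
$$H=\int_0^Nf(Z_t)\,dt-\Big(1-\frac1{2n}\Big)\sum_{i=1}^N\varphi(\xi_i)-1.$$

*Streak-free sequences in $[-D,D]^N$.* Call an index $i$ high if $\xi_i\ge2R$. A linear piece of $Z$ with two, one or no high endpoints spends time at most $1$, $1/4$ or $0$ in $[14R,17R]$. A maximal string of $j<n$ high indices thus accounts for time at most $j-\frac12\le(1-\frac1{2n})j$. Consequently $H\le2/N-1\le0$.

*Genuine sequences in $[-D,D]^N$.* Set
$$b=16(4096n+3)^2,\qquad q=\lfloor b(L-1)/8\rfloor,\qquad\Phi(h)=h\,T_q(1+2h/b)^2.$$
Consider the event that the first $8n$ increments lie in $[15R,16R]$ and all others lie in $[-R,R]$. For large $N$ it has probability at least $\frac12N^{-4096n}$. On this event $H\ge2-2/N\ge1$, so
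$$\Phi(H)\ge\tfrac14e^{2q/\sqrt b}\ge c_nN^{4096n+3}.$$

For $h\le0$ we have $|T_q(1+2h/b)|\le e^{4q|h|/b}$, and hence $|\Phi(h)|\le N^{|h|}$. On the cube, $H\ge-2-J$ with $J=\#\{i:\xi_i>R\}$. Since $\mathbb P(\xi_i>R)\le N^{-2}$, we have $\mathbb EN^{2+J}\le eN^2$. Therefore
$$\mathbb E\big[\Phi(H);\ \xi\in[-D,D]^N\big]\ge\tfrac12c_nN^3-eN^2.\tag{5}$$

*Sequences outside the cube.* Put $\nu=d(2q+1)$ and $G=\sum_i(2\xi_i/D)^{2\nu}$. Outside the cube, $z=2\max_i|\xi_i|/D$ exceeds $2$. Chebyshev's growth bound gives $|H|\le3Nz^d$, so for large $N$
$$|\Phi(H)|\le(18Nz^d)^{2q+1}\le z^{2\nu}\le G.$$
We have $\nu=O_n(C_1L^3)$ and $D^2=4C_1^2L^3$. Choose $C_1$ so that $8\nu\le D^2/2$. Then $\mathbb EG\le N(8\nu/D^2)^\nu\le1$.

Thus $\Phi(H)-G\le0$ on every streak-free sequence, while its genuine mean is at least the right side of (5) minus $2$. This is positive for large $N$. By (4), the functional has level $O(dq)=O_n(L^3)$. ∎

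### 3.4. Forgeries that survive first differences

Let $\lambda$ be supported on a set $\mathcal A$ of $q$ points, each of mass at least $1/V$. Call a quantity *moderate* if it is at most $V^C$ for an absolute constant $C$.

Choose an orthonormal basis $f_0=1,f_1,\dots,f_{q-1}$ of $L^2(\lambda)$, so that $|f_i|\le\sqrt V$. Put $p=q^2-q$, and let $\zeta(x,y)\in\mathbb R^p$ have coordinates $f_i(x)f_j(y)$ with $i\ge0$ and $j\ge1$. We work with the auxiliary steps
$$\sigma'_{xy}=\exp(e_0+\zeta(x,y))\in\mathcal T.$$

Fix $x_*>0>y_*$ in $\mathcal A$. A *loop* of length $B$ is a word $x_0\dots x_B$ with $x_0=x_B=x_*$, with $x_1,x_{B-1}<0$, and with no streak of length four. Concatenations of loops are loops.

**Lemma 3.5.** *For some moderate $B$ there is a law on loops of length $B$ under which $\delta_B(\sigma'_{x_0x_1}\cdots\sigma'_{x_{B-1}x_B})$ is a $K$-regular block with moderate $K$.*

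*Proof. Step 1: loops move in every direction.* Let $a$ be a unit vector and $F=\langle a,\zeta\rangle$. Then $\|F\|_{L^2}=1$, and $F(x,\cdot)$ has mean zero for each $x$.

Consider cyclic words of $i$ positive letters followed by $j$ negative letters, with $1\le i,j\le3$. Sum $F$ over the edges of each such cycle, and let $\eta$ be the largest modulus of these sums. Define $\chi(x)=-F(x,x_*)$ for $x>0$ and $\chi(y)=F(x_*,y)$ for $y<0$.

The cycles $(x,y)$ and $(x,x_*,y)$ show that $F(x,y)=\chi(y)-\chi(x)+O(\eta)$ for letters of opposite signs. Cycles of length three extend this to equal signs. Averaging over the second letter shows that $\chi$ is constant up to $O(\eta)$. Hence $F=O(\eta)$, and $\eta$ is bounded below by an absolute constant.

Choose $i,j$ uniformly and the magnitudes independently. Each of the four sign transitions then occurs once on average, so the cyclic sum has mean zero. Every cycle has probability at least $V^{-6}/9$, so some cycle has sum at least $cV^{-6}$.

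Start with $x_*y_*$, repeat this cycle, pad with two to seven letters using the pieces $x_*y_*$ and $x_*y_*y_*$, and close with $x_*$. Since $|F|\le V$, there is a moderate $B_0$ with the following property: for every unit vector $a$, some loop of length $B_0$ has total $\zeta$-increment $z$ with $\langle a,z\rangle\ge1$.

*Step 2: tracking a curve.* Let $\gamma:[0,k]\to\mathbb R^p$ start at $0$ and have speed at most $1/2$. Build a path $Y$ from the $\zeta$-steps of $k$ loops of length $B_0$, one per unit of time. Given the error $d_i=\gamma_i-Y_i$, choose the next loop so that $\langle z,d_i\rangle\ge|d_i|$. Then
$$|d_{i+1}|^2\le|d_i|^2-|d_i|+(|z|+\tfrac12)^2,$$
so $\sup|Y-\gamma|$ is moderate. Integration by parts shows that the Lévy areas of $Y$ and $\gamma$ differ by at most a moderate multiple of $k$.

*Step 3: matching two levels.* We need a law on concatenations of $k$ loops with $\mathbb EY_k=0$, $\mathbb E\,Y_k\otimes Y_k=kB_0I$ and mean area zero. Suppose that
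$$c+\langle a,Y_k\rangle+\langle QY_k,Y_k\rangle+\langle R,\mathrm{Area}(Y)\rangle\ge0$$
for all concatenations, where $Q$ is symmetric and $R$ is antisymmetric. By convex separation, it suffices to deduce $c+kB_0\operatorname{tr}Q\ge0$.

Use operator norms, and let $\mu\ge0$ be the negative part of the least eigenvalue of $Q$. Put $\Theta=c+K_1(|a|+k^{3/4}|Q|+k|R|)$, where the moderate constant $K_1$ absorbs the errors of Step 2 for curves with $|\gamma_k|\le k^{3/4}$. We track three curves:

- a suitably placed circle of length $k/2$, giving $\Theta\ge k^2|R|/100$;
- a segment of length $k^{1/4}$ along $-a$, giving $\Theta\ge k^{1/4}|a|-k^{1/2}|Q|$;
- a suitably oriented segment of length $k^{3/4}$ along a lowest eigenvector of $Q$ (the constant curve if $\mu=0$), giving $\Theta\ge k^{3/2}\mu$.

Average these inequalities and use $\operatorname{tr}Q\ge|Q|-(p+1)\mu$. This bounds $c+kB_0\operatorname{tr}Q$ below by
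$$\Big(\frac{k^2}{300}-K_1k\Big)|R|+\Big(\frac{k^{1/4}}3-K_1\Big)|a|+\Big(\frac{k^{3/2}}3-(p+1)kB_0\Big)\mu+\big(kB_0-(K_1+1)k^{3/4}\big)|Q|.$$
All four coefficients are positive for a sufficiently large moderate $k$. Take $B=kB_0$. The paths have moderate length, so the observation after Definition 2.1 gives a moderate $K$. ∎

*Proof of the remaining bounds in Theorem 3.4.* The upper bound in (b) follows from $m_\Delta\le m_*$. We turn to the lower bounds.

*Reduction to the auxiliary steps.* The signature of $(t,X,Z)$ is $\sigma_{0\xi_1}\sigma_{\xi_1\xi_2}\cdots\sigma_{\xi_{N-1}\xi_N}$, where $\sigma_{xy}=\exp(e_0+ye_1+(y-x)e_2)$. Put $b_{x_*}=1$, $b_x=\sigma_{x_*x}$ for $x\ne x_*$, and $L_{xy}=b_x\sigma_{xy}b_y^{-1}$. Define $b'_x$ and $L'_{xy}$ likewise.

For the $q-1$ pairs $(x_*,y)$ with $y\ne x_*$, both $L_{xy}$ and $L'_{xy}$ equal $1$. The first levels of the other $p+1$ elements $L'_{xy}$ form a basis. Indeed, a linear form $(c,a)$ annihilating them satisfies $c+\langle a,\zeta(x,y)\rangle=\chi(y)-\chi(x)$ for some function $\chi$. Averaging over $y$ makes $\chi$ constant, so $(c,a)=0$.

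Hence there is a substitution homomorphism, not lowering levels, that sends every $L'_{xy}$ to $L_{xy}$. Along a word, the interior factors $b_x$ cancel. It therefore suffices to draw $(\xi_1,\xi_N)=(x,y)$ genuinely and match the conditional mean of $\sigma'_{\xi_1\xi_2}\cdots\sigma'_{\xi_{N-1}\xi_N}$.

*The target.* This conditional mean equals $\sum_{i,j}f_i(x)(\Gamma^{N-1})_{ij}f_j(y)$, where
$$\Gamma_{ij}=\mathbb E[f_i(\xi_1)\sigma'_{\xi_1\xi_2}f_j(\xi_2)].$$
The constant term of $\Gamma$ is $\Pi=\operatorname{diag}(1,0,\dots,0)$. For some moderate $1/\rho$, the row sums of the $\rho$-norms in $\Gamma-\Pi$ are at most $1/100$. As in Kato (1966), define
$$\Pi_\Gamma=\frac1{2\pi\mathrm i}\oint_{|z-1|=1/2}(z-\Gamma)^{-1}dz,\qquad U=\Pi_\Gamma\Pi+(1-\Pi_\Gamma)(1-\Pi).$$
Neumann series bound the norms of $U$ and $U^{-1}$ by $2$, and $U$ has constant term $I$. Since $U\Pi=\Pi_\Gamma U$, we have $\Gamma U=U\operatorname{diag}(g_0,\Gamma_1)$, where $g_0\in\mathcal T$ and the entries of $\Gamma_1$ lie in $\mathcal J^1$.

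From $\partial\Gamma=\Gamma$ we get $\partial(z-\Gamma)^{-1}=\Gamma(z-\Gamma)^{-2}$, whose contour integral vanishes. So $U$ has duration $0$ and $g_0$ has duration $1$.

Because $\zeta(x,\cdot)$ is centred, $\Gamma_{i0}\in\mathcal J^2$ for $i\ge1$. The first column of $\Gamma U=U\operatorname{diag}(g_0,\Gamma_1)$ then gives $U_{i0}\in\mathcal J^2$ for $i\ge1$, and
$$g_0\equiv\Gamma_{00}\equiv1+e_0+\tfrac12\textstyle\sum e_j^2\pmod{\mathcal J^3}.$$
Modulo $\mathcal J^{N-1}$, the conditional mean is $\ell_xg_0^{N-1}r_y$, with $\ell_x=\sum_if_i(x)U_{i0}$ and $r_y=\sum_j(U^{-1})_{0j}f_j(y)$.

*The forgery.* Begin with $x\,y_*x_*$ and continue with $M$ loops from Lemma 3.5. Finish with $j$ letters, $2\le j\le B+1$, that alternate $y_*,x_*,\dots$ except that the last one is $y$. Here $N=3+BM+j$, and no streak of length four occurs.

Let $A_1$ and $A_2$ be the products of $\sigma'$ along the two end pieces. The loops must match the target
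$$\big(\delta_B(A_1^{-1}\ell_xg_0^2),\ \delta_B(g_0^B),\ \delta_B(g_0^jr_yA_2^{-1})\big).$$
Each entry is a product of moderately many moderately bounded factors with constant term $1$. By (1), the target is $K$-bounded with moderate $K$. For fixed $\lambda$ there are finitely many such targets, so Theorem 2.6 proves (b).

*Gaussian increments.* Signature coordinates up to level $m$ are polynomials of degree at most $m$ in $\xi$. We may therefore replace the standard Gaussian by its Gauss quadrature with $2m$ nodes, which is symmetric and omits $0$.

The nodes satisfy $x^2\le8m$ and have masses $1/\sum_{j<2m}h_j(x)^2$, where $h_j$ are the orthonormal Hermite polynomials (Szegő, 1939). Mehler's formula $\sum_j2^{-j}h_j(x)^2=\frac2{\sqrt3}e^{x^2/3}$ shows that we can take $V=e^{Cm}$.

Apply Proposition 2.5 to the target above, with orders $1$ and $3$ and precision $\mathcal J^{2m+1}$. Since $K$, $1/\tau$ and $B$ are moderate, its hypotheses hold whenever $N\ge e^{C'm}$. This proves the lower bound in (a). ∎

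## 4. Conclusion

A forgery that is obvious to anyone counting streaks can remain invisible to logistic regression on time-augmented signatures up to level almost $\sqrt N$. For Gaussian increments, first differences reduce this level to a power of $\log N$. For increments with finitely many values they leave the exponent $1/2$ unchanged. The value of a redundant channel thus depends on the increment law.

These results are asymptotic and concern the worst forgery, exact signatures and centred log-prices. They do not predict the accuracy of a particular experiment at $N=252$. Two gaps remain: whether the logarithm in Theorem 3.3 can be removed, and which power of $\log N$ is correct in Theorem 3.4(a).
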